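# On the Complexity of Reasoning with Complex Plane Regions and Their Internal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 9-intersection model is the standard way of describing topological relations in geographical information science. For simple regions it gives the RCC8 relations, and deciding whether a network of such relations can be realized in the plane is NP-complete. This paper studies the same problem for bounded semi-algebraic plane regions, which may have any finite number of faces, holes and islands. A region may also carry a *structure constraint*, saying that it has a given link graph, that it is a simple region with holes, or that it is a composite region.

We prove that the consistency problem for these networks is PSPACE-complete. It is PSPACE-hard even if there are no structure constraints and exactly one relation is given for each pair of regions. If, however, every region carries a structure constraint, the problem is NP-complete. Thus the relation between two complex regions is determined by the RCC8 relations between their atoms, but reasoning about complex regions cannot be reduced in polynomial time to reasoning about simple regions, unless NP = PSPACE.

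## 1. Introduction

A qualitative spatial calculus has two tasks. It should describe how given objects are related, and it should allow conclusions to be drawn from such descriptions when the objects themselves are not available. The second task rests on the *consistency problem*: given relations between unknown regions, do such regions exist?

For the eight RCC8 relations this problem is well understood. Over unrestricted regions it is NP-complete, and it is solvable in polynomial time for *basic* networks, which give exactly one relation for each pair [12, 13]. Over simple regions, *i.e.* homeomorphic copies of a closed disk, it was shown to be in NP by Schaefer, Sedgwick and Štefankovič [16].

Geographic entities often have several pieces and holes. Between such complex regions the 9-intersection model [4] distinguishes 33 relations [10, 18]. Li [11] described the internal structure of a bounded semi-algebraic region by its *link graph* and by a set of simple regions, its *atoms*. He proved that the 9-intersection relation between two regions is determined by the RCC8 relations between their atoms. On this basis he suggested implementing the former relations through the latter, and he left reasoning with the structure model as future work.

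This paper determines the complexity of that reasoning problem. Our variables range over bounded semi-algebraic plane regions and are constrained by 9-intersection relations. A variable is *structured* if it is also required to have a given link graph, to be a simple region with holes, or to be a composite region. We prove the following.

- Consistency is PSPACE-hard for basic networks with no structured variables (Theorem 1).
- Consistency is NP-complete if all variables are structured (Theorem 2).
- Consistency is PSPACE-complete if structured and unstructured variables are mixed freely (Theorem 3).

To our knowledge, the complexity of the first problem and the decidability of the other two were not known. Decidability is not a matter of course: connectedness constraints become undecidable in the plane when they are combined with Boolean operations on regions [7].

Section 2 fixes the terminology. Sections 3, 4 and 5 prove the three theorems in turn. Section 6 discusses consequences and related works, and Section 7 concludes. A technical proposition on drawings is proved in the appendix.

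## 2. Backgrounds

### 2.1. Regions and Link Graphs

A *region* is a nonempty, bounded, regular closed, semi-algebraic subset of the plane. We add a point $\infty$ to the plane and identify the result with the unit sphere. The *sign* of a point with respect to a region $A$ is $+$, $0$ or $-$ according as the point lies in the interior $A^\circ$, the boundary $\partial A$ or the exterior $A^e$. The letters $\varepsilon,\eta$ denote nonzero signs.

Finitely many semi-algebraic subsets of the sphere are always unions of open simplices of one semi-algebraic triangulation [1]. All triangulations below are compatible in this sense with the sets under discussion. A region is then a union of closed triangles, and its boundary is a plane graph whose degrees are even and positive.

A *component* of $A$ is a connected component of $A^\circ$ or of $A^e$. The *link graph* of $A$ [11] has the components as nodes, two of them being adjacent if their boundaries share an arc. Its root is the component containing $\infty$, and the *level* of a node is its distance from the root. Nodes of odd level have sign $+$, and nodes of even level have sign $-$. An abstract link graph is given as a rooted connected bipartite graph with at least one edge.

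By [11, Proposition 7], a region is a *simple region with holes* iff its interior is connected, and a *composite region* iff its exterior is connected. We use these characterizations as definitions. A region is simple iff its link graph is a single edge.

### 2.2. Networks

The *9-intersection relation* $M(A,B)\subseteq\{+,0,-\}^2$ is the set of pairs of signs that points have with respect to $A$ and $B$.

**Definition 1.** A *network* consists of a finite set $V$ of at least two variables, a set of permitted 9-intersection relations for each pair of variables, and a subset $V_0\subseteq V$ of *structured* variables. Each $x\in V_0$ carries one of the following *structure constraints*:

- $x$ has a given link graph;
- $x$ is a simple region with holes;
- $x$ is a composite region.

A *solution* is a family of regions $(A_x)_{x\in V}$ satisfying all constraints. The network is *consistent* if it has a solution. It is *basic* if only one relation, written $N_{xy}$, is permitted for each pair $x\neq y$.

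Here $N_{yx}$ is the converse of $N_{xy}$. Our algorithms are nondeterministic and can begin by choosing one relation for each pair, so from now on we work with a basic network. Every $N_{xy}$ contains $(-,-)$. Because a boundary point of a region is a limit of both interior and exterior points, we also have

$$(\varepsilon,0)\in N_{xy}\ \Longrightarrow\ (\varepsilon,+),(\varepsilon,-)\in N_{xy}.\tag{1}$$

### 2.3. Sign Vectors

A *sign vector* is a map $\sigma:V\to\{+,0,-\}$. We write $\sigma\le\tau$ if $\tau(x)=\sigma(x)$ whenever $\sigma(x)\ne0$. The *meet* $\sigma\wedge\tau$ keeps the signs on which $\sigma$ and $\tau$ agree, and is $0$ elsewhere. The *composition* $\sigma\circ\tau$ equals $\sigma$ where $\sigma$ is nonzero, and equals $\tau$ elsewhere. Two vectors *conflict* if they give some variable opposite nonzero signs. The composition of pairwise non-conflicting vectors is their least upper bound.

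**Definition 2.** A vector $\sigma$ is *admissible* if $(\sigma(x),\sigma(y))\in N_{xy}$ for all $x\neq y$. It is *weakly admissible* if this holds except possibly when $\sigma(x)=\sigma(y)=0$.

A *state* is an admissible vector without zeros. Two states $s,t$, possibly equal, form a *step* if $s\wedge t$ is admissible. A state is *reachable* if a walk of steps joins it to $\mathbf b=(-,\dots,-)$. We write $\mathrm{St}(\sigma)$ for the set of reachable states $t\ge\sigma$, and call $\sigma$ *live* if this set is nonempty.

In a triangulated solution, every point has an admissible sign vector, and the vectors of two adjacent triangles form a step. Hence the vector of each triangle is a reachable state.

**Lemma 1.** *Let $\sigma$ be admissible.*

1. *If $\tau$ is weakly admissible, then $\sigma\circ\tau$ is admissible. The map $t\mapsto\sigma\circ t$ takes steps to steps.*
2. *If $\sigma$ is live, then $\sigma\circ t$ is reachable for every reachable $t$, and any two states of $\mathrm{St}(\sigma)$ are joined by a walk inside $\mathrm{St}(\sigma)$. In particular, $\sigma\circ\tau$ is live whenever $\tau$ is.*

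*Proof.* Consider a pair $x,y$. If $\sigma$ is nonzero on both, there is nothing to check. If it is zero on exactly one, use (1). If it is zero on both, then $(0,0)\in N_{xy}$, so $(\tau(x),\tau(y))\in N_{xy}$. Steps are preserved because $(\sigma\circ s)\wedge(\sigma\circ t)=\sigma\circ(s\wedge t)$.

The reachable states form a connected graph, so their image under $t\mapsto\sigma\circ t$ is connected. This image contains the nonempty set $\mathrm{St}(\sigma)$, which the map fixes pointwise. It therefore consists of reachable states, and equals $\mathrm{St}(\sigma)$. Finally, $\tau\le t$ implies $\sigma\circ\tau\le\sigma\circ t$. ∎

**Lemma 2.** *Suppose $V_0=\varnothing$, and every entry of every $N_{xy}$ occurs at $x,y$ in the meet of some step between reachable states. Then the network is consistent.*

*Proof.* Take a walk $\mathbf b=t_0,t_1,\dots,t_m$ containing all these steps. Draw $m$ concentric circles, and label the resulting cells $t_0,\dots,t_m$ from the outside inwards. Let $A_x$ be the closure of the union of the cells whose label is $+$ at $x$. The sign vectors of points are exactly the $t_i$ and the $t_{i-1}\wedge t_i$. ∎

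## 3. Networks without Structure Constraints

**Theorem 1.** *Consistency is PSPACE-hard for basic networks with no structured variables.*

We first introduce a convenient way of writing networks, and then use it to encode quantified Boolean formulas.

### 3.1. Guards

Suppose each variable $x$ is given a noncontradictory set $\Gamma(x)$ of *guards*. A guard is a condition $y=\varepsilon$ on another variable, and is declared either *strict* or *lenient*. Call $x$ and $y$ *compatible* if $\Gamma(x)\cup\Gamma(y)$ is noncontradictory and neither variable occurs in a strict guard of the other. Let $N_{xy}$ consist of

- all four pairs of nonzero signs;
- $(0,\varepsilon)$, unless $y=-\varepsilon$ is a guard of $x$;
- $(\varepsilon,0)$, unless $x=-\varepsilon$ is a guard of $y$;
- $(0,0)$, if $x$ and $y$ are compatible.

For example, a guard $y=+$ of $x$ imposes $\partial A_x\subseteq A_y$ if it is lenient, and $\partial A_x\subseteq A_y^\circ$ if it is strict. No two of our variables will guard each other. The construction of Lemma 2, applied to $x$ and $y$ alone, then shows that $N_{xy}$ is indeed the relation between two regions.

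If $x$ has sign $0$ in an admissible vector, then its strict guards hold, and for each lenient guard $y=\varepsilon$ the sign of $y$ is $\varepsilon$ or $0$. Every vector without zeros is a state. A set $S$ of variables can be flipped in one step iff its members are pairwise compatible and all their guards on variables outside $S$ hold.

**Example 1.** For $1\le i\le n$, where $n\geq 2$, give $x_i$ the strict guards $x_{i-1}=+$ (if $i>1$) and $x_j=-$ for $j<i-1$. These are the rules of the Chinese rings puzzle. The $2^n$ states form one path, the reflected Gray code, and the network is consistent by Lemma 2. Every walk from $\mathbf b$ to a state with $x_n=+$ flips $x_1$ at least $2^{n-2}$ times.

In a solution, a triangle in a component of $A_{x_1}$ of level $h$ can be reached from $\infty$ by a chain of adjacent triangles that crosses $\partial A_{x_1}$ exactly $h$ times. So in every solution the link graph of $A_{x_1}$ has a node of level at least $2^{n-2}$.

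### 3.2. The Reduction

Let $\Phi=Q_1q_1\cdots Q_nq_n\,\varphi$, where $n\ge3$ and $\varphi$ is a conjunction of clauses, each on three distinct variables. Deciding the truth of such formulas is PSPACE-complete [19]. We identify truth values with $+$ and $-$. For $0\le i\le n$, call $a\in\{+,-\}^n$ *$i$-true* if

$$Q_{i+1}q_{i+1}\cdots Q_nq_n\ \varphi(a_1,\dots,a_i,q_{i+1},\dots,q_n)$$

holds.

The network has a variable $z$ and layers $0,\dots,n+1$. Each layer $i\le n$ consists of two *rings* $R_i^+,R_i^-$. A ring has its own *bits* $r_j$ and *latches* $\ell_j^+,\ell_j^-$ for $1\le j\le n$, with indices read cyclically. Layer $n+1$ has three variables $c_1,c_2,c_3$ for each clause, one for each of its literals. The guards are as follows. Those in (G1) are lenient, and all others are strict.

- **(G1)** Within each ring, $\ell_j^\varepsilon$ has the guard $r_j=-\varepsilon$, and $r_j$ has the guards $\ell_{j+1}^+=-$ and $\ell_{j+1}^-=-$.
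- **(G2)** Each ring of a layer $i<n$ has the following guards on each ring $R_{i+1}^\eta$, whose variables we mark with a tilde. The bit $r_j$ has the guards $\tilde\ell_j^+=+$ and $\tilde\ell_j^-=+$. For $j\le i$, the latch $\ell_j^\varepsilon$ has the guard $\tilde r_j=\varepsilon$. If $Q_{i+1}=\forall$, then $r_1$ also has the guard $\tilde r_{i+1}=\eta$.
- **(G3)** In layer $n$, the latch $\ell_j^\varepsilon$ has the guard $c=+$ for every clause variable $c$ whose literal is falsified by $q_j=\varepsilon$.
- **(G4)** In each clause, $c_1,c_2,c_3$ have the guards $c_2=-$, $c_3=-$, $c_1=-$, respectively.
- **(G5)** The variable $z$ has the guard $\ell=+$ for every latch $\ell$ of $R_0^+$.

A ring is *locked on $a$* if $r_j=a_j$ and $\ell_j^{a_j}=+$ for all $j$. We write $K_a$ for these $2n$ variables. The idea is that a ring can be unlocked only by changing all of $K_a$ at once. All their guards must then hold together, and this passes $a_1,\dots,a_i$ to the next layer.

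**Lemma 3.** *If the network is consistent, then $\Phi$ is true.*

*Proof.* Fix a solution. The set of points at which the three variables of a given clause are all $+$ is open and bounded. At a boundary point of this set, one of the three would be $0$ and none would be $-$, contrary to (G4). So the set is empty.

We show by downward induction on $i$ that if a ring of layer $i$ is locked on $a$ at some point, then $a$ is $i$-true. The set of points where it is locked on $a$ is open, bounded and nonempty, so it has a boundary point $p$. At $p$, each variable of $K_a$ has its locked value or is $0$, and at least one is $0$. By (G1), $\ell_j^{a_j}=0$ forces $r_j=0$, and $r_j=0$ forces $\ell_{j+1}^{a_{j+1}}=0$. Hence all variables of $K_a$ are $0$ at $p$. Their strict guards therefore hold at $p$, and also at a nearby point $p'$ that lies on no boundary.

If $i=n$, then by (G3) every literal falsified by $a$ has its variable equal to $+$ at $p'$. So $a$ falsifies no clause.

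If $i<n$, then by (G2) each $R_{i+1}^\eta$ is locked at $p'$ on a vector $a^\eta$ beginning with $a_1,\dots,a_i$. Moreover $a_{i+1}^\eta=\eta$ if $Q_{i+1}=\forall$. Both vectors are $(i+1)$-true by induction, so $a$ is $i$-true.

By (G5), $R_0^+$ is locked at some point near $\partial A_z$. So some vector is $0$-true, which means that $\Phi$ is true. ∎

**Lemma 4.** *If $\Phi$ is true, then the network is consistent.*

*Proof.* Call a state *sound in layer* $i\le n$ if the rings of this layer are locked only on $i$-true vectors. Call it sound in layer $n+1$ if no clause has three variables equal to $+$. Since $\Phi$ is true, all states are sound in layer $0$. We use the following observation.

$(*)$ Let each of $L_1,L_2$ be either a single condition $y=\varepsilon$ or a set $\Gamma(x)$. If $L_1\cup L_2$ is noncontradictory, it holds in a state that is sound in all layers.

Indeed, give the value $-$ to all variables not mentioned. In each ring outside layer $0$, the positive latches then have at most two indices $j$, so the ring is not locked. Each clause has at most two positive variables.

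We claim that two states which are sound in all layers $\ge i$, and agree outside these layers, are joined by a walk that flips only variables of these layers. It suffices to bring these layers to the constant value $-$. We use downward induction on $i$.

For $i=n+1$, a clause with one or two positive variables has a positive variable whose guard holds. We flip it and repeat.

Let $i\le n$. By induction, the layers beyond $i$ can be reset to any sound values at any time. By $(*)$, a single variable of layer $i$ can therefore be flipped whenever its lenient guards hold. Consider one ring of this layer, with bit values $a$. First set every $\ell_j^{-a_j}$ to $-$, as (G1) allows. There are two cases.

Suppose the ring is not locked. Then both latches of some index $j+1$ are negative. So $r_j$ can be flipped, after which $\ell_j^{a_j}$ can be set to $-$. Continuing backwards around the ring makes all latches negative.

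Suppose the ring is locked. Then $a$ is $i$-true, so we can reset the later layers soundly in such a way that all strict guards of $K_a$ hold. For $i<n$, make all latches of layer $i+1$ positive, and give its rings $(i+1)$-true bit values that satisfy (G2). For $i=n$, make exactly the variables of the falsified literals positive. The members of $K_a$ are pairwise compatible, and their lenient guards outside $K_a$ hold. We flip $K_a$, which makes all latches negative.

In both cases the bits can now be set to $-$. Treating both rings and then the later layers proves the claim.

By $(*)$, $z$ can be flipped in some state that is sound in all layers. Together with the claim for $i=0$, this shows that all such states are reachable. It remains to realize the entries of $N_{xy}$ as Lemma 2 requires. For $(\varepsilon,\eta)$, apply $(*)$ to $x=\varepsilon$ and $y=\eta$. For $(0,\varepsilon)$, apply it to $\Gamma(x)$ and $y=\varepsilon$, and flip $x$. The entry $(\varepsilon,0)$ is symmetric. For $(0,0)$, apply it to $\Gamma(x)$ and $\Gamma(y)$, and flip both variables. ∎

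The network can be computed in polynomial time, so Theorem 1 follows.

## 4. Networks of Structured Regions

**Theorem 2.** *Consistency is NP-complete for networks in which every variable is structured.*

A simple region with holes may have arbitrarily many holes, and the boundaries of different regions may share arcs in complicated ways. We show that a polynomial amount of information about them is enough. The tools are stated for arbitrary $V_0\subseteq V$, because Section 5 needs them in that form.

### 4.1. Sketches

**Definition 3.** A *sketch* consists of

- a link graph $G_x$ for each $x\in V_0$, the node sets being disjoint;
- a finite set of *marks*, including $\infty$;
- a set of *prohibitions*, each of the form $U\cap U'=\varnothing$, $\overline U\cap\overline{U'}=\varnothing$, $w\notin\overline U$ or $\partial A_x\cap\partial A_y=\varnothing$, where $U,U'$ are nodes, $w$ is a mark and $x,y\in V_0$;
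- a set of *requirements*, each of the form $w\in\overline{\bigcap_{x\in V_0}U_x}$, where $U_x$ is a node of $G_x$.

A *realization* gives a region $A_x$ with link graph $G_x$ for each $x\in V_0$, and distinct points for the marks, with the mark $\infty$ at $\infty$. Reading nodes as components, all prohibitions and requirements must hold.

Let $\Delta,\Delta'$ be adjacent triangles of a triangulation of the regions $(A_x)_{x\in V_0}$. Their *seam* is the set of pairs $(U,U')$ of distinct components of one of these regions such that $\Delta\subseteq U$ and $\Delta'\subseteq U'$. A seam thus records which boundaries run together along an edge. The set of seams does not depend on the triangulation, apart possibly from the empty seam.

**Proposition 1.** *There is a nondeterministic polynomial-time algorithm which, given a sketch, either rejects or outputs a list $\Lambda$, and which has the following properties.*

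1. *If it outputs $\Lambda$, then the sketch has a realization whose nonempty seams all belong to $\Lambda$.*
2. *For each realization, some run outputs a list in which every member is a subset of a seam of that realization.*

*Proof.* See Appendix A. ∎

### 4.2. The Sketch of a Solution

Fix a solution. As marks take $\infty$ and one point witnessing each entry of each $N_{xy}$. Triangulate so that the marks are vertices.

If $x$ is required to be a simple region with holes, call $A_x^\circ$ its *main component*. If it is required to be a composite region, its main component is $A_x^e$. We *select* the following triangles:

- for each mark $w$, each $y\in V$ and each sign that $y$ takes on a triangle at $w$, one such triangle;
- one triangle in each main component, and one in each component of a region whose link graph is prescribed.

A component of $A_x$, $x\in V_0$, is *kept* if it contains a selected triangle. Let $G_x$ be the restriction of the link graph to the kept components. It contains the root and a node of sign $+$, and it satisfies the structure constraint of $x$. If $x$ has a main component, then $G_x$ is a star centred there.

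Take all prohibitions that are true in the solution. For each triangle selected at a mark $w$, take the requirement formed by $w$ and the components containing that triangle. We call the result the *sketch of the solution*. Its size is polynomial in the size of the network.

**Lemma 5.** *The sketch of a solution has a realization in which every seam is a subset of a seam of the solution.*

*Proof.* We treat the variables that have a main component one at a time. Let $F$ be the main component of $x$. All other components of $A_x$ have the opposite sign, are adjacent to $F$, and together form the complement of $\overline F$. Reverse the sign of those that are not kept. They merge with $F$ into one component $F^*$, whose closure is the complement of the other kept components. The new link graph is $G_x$.

Each remaining boundary edge has the same nodes on its two sides as before, so seams and boundaries can only shrink. Kept components can only grow, so the requirements still hold.

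It remains to check the prohibitions that mention $F$. Each says that $\overline F$ misses a connected set $K$, which is a node, the closure of a node, or a mark. So $K$ lies in a single component $H\neq F$ of $A_x$. Either $K$ contains a selected triangle, or $K$ is a mark and $H$ contains all triangles at it. In both cases $H$ is kept, and hence $K$ misses $\overline{F^*}$. ∎

*Proof of Theorem 2.* The problem is NP-hard already for simple regions [5, 9].

For the upper bound, guess a sketch of polynomial size whose graphs satisfy the structure constraints. Say that the sketch *forces* the sign $\varepsilon$ for $x$ at a mark $w$ if it contains $w\notin\overline U$ for all nodes $U$ of $G_x$ of sign $-\varepsilon$. Say that it forces $0$ if its requirements at $w$ mention nodes of $G_x$ of both signs. Check the following for all $x\ne y$.

- If $(\varepsilon,\eta)\notin N_{xy}$, then nodes of $G_x$ of sign $\varepsilon$ are prohibited from meeting nodes of $G_y$ of sign $\eta$.
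- If $(\varepsilon,0)\notin N_{xy}$, then each node of $G_x$ of sign $\varepsilon$ is allowed to meet at most one node of $G_y$.
- If $(0,0)\notin N_{xy}$, then $\partial A_x\cap\partial A_y=\varnothing$ is a prohibition.
- Each entry of $N_{xy}$ is forced at some mark.

Every realization of such a sketch is a solution. Conversely, the sketch of a solution passes these checks, and it is realizable by Lemma 5. Realizability is in NP by Proposition 1. ∎

## 5. Arbitrary Networks

**Theorem 3.** *Consistency of networks is PSPACE-complete.*

By Theorem 1, only the upper bound remains. Example 1 shows that unstructured regions cannot be included in a small sketch. Their boundaries, however, separate a small set of points in only a few different ways. We record all boundaries that make the same separation in one sequence, which may be long but can be verified term by term.

### 5.1. Certificates

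The nodes and marks of a sketch are called its *items*. We consider the following data:

- a sketch whose graphs satisfy the structure constraints, and a list $\Lambda$ output for it by the algorithm of Proposition 1;
- a finite set $W$ and, for each item $I$, a sign vector $\pi_I$ and a nonempty set $W_I\subseteq W$, which is a singleton if $I$ is a mark;
- a family $\mathcal P$ of nonempty subsets of $W$;
- for each $P\in\mathcal P$, a set $V_P\subseteq V$ and a *track*, *i.e.* a sequence $u_P(0),\dots,u_P(m_P)$ of sign vectors on $V_P$ with $m_P\geq2$, $u_P(0)=u_P(1)$ and $u_P(m_P-1)=u_P(m_P)$.

A *position* is a tuple $k=(k_P)_{P\in\mathcal P}$ of integers $0\le k_P\le m_P$ such that

$$P\subsetneq Q,\ k_P>0\ \Longrightarrow\ k_Q=m_Q,\qquad\quad P\cap Q=\varnothing\ \Longrightarrow\ k_Pk_Q=0.\tag{2}$$

It *fits* an item $I$ if $k_P=m_P$ whenever $W_I\subseteq P$, and $k_P=0$ whenever $W_I\cap P=\varnothing$. Reading signs as the integers $1,0,-1$, and extending each difference by zero outside $V_P$, put

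$$\sigma_k=\mathbf b+\sum_{P\in\mathcal P}\bigl(u_P(k_P)-u_P(0)\bigr).\tag{3}$$

**Definition 4.** These data form a *certificate* if the following conditions hold.

- **(C1)** For each node $U$ of $G_x$, the vector $\pi_U$ is weakly admissible and live, and $\pi_U(x)$ is the sign of $U$. Nodes with conflicting vectors are prohibited from meeting. If $U$ is a node, $I$ is an item and $W_U\cap W_I=\varnothing$, then their closures are prohibited from meeting.
- **(C2)** We have $\pi_\infty=\mathbf b$, and each entry of each $N_{xy}$ is $(\pi_w(x),\pi_w(y))$ for some mark $w$. If $\pi_w(y)=0$, then for each $\varepsilon$ there are a requirement at $w$, with nodes $U_x$, and a reachable state $t$ such that $t(y)=\varepsilon$ and $t\ge\pi_{U_x}$ for all $x\in V_0$.
- **(C3)** For each member of $\Lambda$ there is a step $s,s'$ between reachable states such that $s\ge\pi_U$ and $s'\ge\pi_{U'}$ for all pairs $(U,U')$ in that member.
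- **(C4)** Consecutive vectors of a track are comparable. If $u$ is the smaller and $u'$ the larger, then $u'\le u\circ t$ on $V_P$ for some reachable state $t$.
- **(C5)** For each position $k$, the vector $\sigma_k$ is an admissible sign vector, and it equals $u_P(k_P)$ on $V_P$ whenever $0<k_P<m_P$. If $k$ fits a node $U$, then $\sigma_k$ does not conflict with $\pi_U$. If $k$ fits a mark $w$, then $\sigma_k=\pi_w$.

### 5.2. From a Solution to a Certificate

Fix a triangulated solution. A *piece* of $A_y$ is a connected component of its interior, its exterior or its boundary. Let $T_y$ be the graph on the pieces in which an open piece is adjacent to the boundary pieces that its closure meets.

A boundary piece $\beta$ is a connected plane graph. Each face of this graph is an open disk, and the points of that face near $\beta$ lie in a single open piece. So $\beta$ has exactly one neighbour in each of its faces, and it follows that $T_y$ is a tree.

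Deleting an edge of $T_y$ divides the sphere into two connected sets, which we call *halves* of $T_y$. One is open, being a face of a boundary piece, and the other is closed. A connected set that misses a piece lies in a half that misses this piece.

A *choice* picks one half from each complementary pair, for all the trees together, so that any two chosen halves intersect. Halves that are equal as sets count as one. Direct each edge of $T_y$ towards its chosen half. No two edges point away from each other, so there is a unique piece $\alpha_y$ such that the chosen halves of $T_y$ are those containing $\alpha_y$.

**Lemma 6.** *For every choice, the pieces $\alpha_y$ intersect pairwise. Hence their signs form an admissible vector.*

*Proof.* Suppose $\alpha_x\cap\alpha_y=\varnothing$. Then $\alpha_y$ lies in a half $H$ of $T_x$ that misses $\alpha_x$. The complement of $H$ is connected and misses $\alpha_y$, so it lies in a half $H'$ of $T_y$ that misses $\alpha_y$. The complements of $H$ and $H'$ are then both chosen, yet they are disjoint. ∎

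**Lemma 7.** *A consistent basic network has a certificate in which everything except the tracks has polynomial size.*

*Proof.* Take the sketch of a solution. By Lemma 5 and Proposition 1, we can take $\Lambda$ to consist of subsets of seams of the solution. Throughout this proof, items are read as sets in the solution itself.

Let $\pi_I$ be the meet of the sign vectors of all points of $I$. Let $W$ consist of the marks and one point of each nonempty $\overline U\cap\overline{U'}$, where $U,U'$ are nodes, possibly equal. Put $W_I=W\cap\overline I$.

If $\pi_U(y)=0$, then the connected set $U$ meets $\partial A_y$. So $\pi_U$ is weakly admissible. It lies below the state of every triangle in $U$. Conditions (C1)–(C3) now follow directly, using the selected triangles for (C2), and two triangles with the given seam for (C3).

Call a half *inner* if it misses $\infty$, and call its intersection with $W$ its *trace*. Let $\mathcal P$ be the family of nonempty traces of inner halves. Two inner halves of one tree are nested or disjoint, so $|\mathcal P|\le2|V||W|$.

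For $P\in\mathcal P$, list the inner halves with trace $P$ as $H_1,\dots,H_h$, each coming before its proper subsets. Put $m_P=h+2$, and say that the index $j$ *enters* the halves $H_i$ with $i<j$. Let $V_P$ consist of the variables whose tree has one of these halves.

For $y\in V_P$, the halves in the list that belong to $T_y$ are nested. Every inner half between two of them also has trace $P$. Their edges therefore form a path in $T_y$ leading away from $\infty$, which we call the *$P$-path*. Let $u_P(j)(y)$ be the sign of the piece reached on this path after crossing the edges of the halves entered by $j$.

We verify (C4). Two consecutive indices differ by at most one half $H$. Let $O$ be the open one of $H$ and its complement. The two vectors differ exactly at those $y$ whose tree has the half $H$. One vector is $0$ at all these $y$. The other has the sign of the open piece of $A_y$ that lies in $O$ along $\partial O$. A triangle of $O$ with an edge on $\partial O$ lies in all these pieces, and its state is the required $t$.

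We verify (C5). Given a position $k$, pick the inner halves entered by the indices $k_P$, and the complements of all other inner halves. This is a choice, for the following reasons.

- Two complements share $\infty$.
- Two entered halves have intersecting traces, by (2).
- If an entered half $H$ is contained in an inner half $H'$, then $H'$ is entered. This follows from the ordering if their traces are equal, and from (2) otherwise.

The path in $T_y$ from the piece containing $\infty$ to $\alpha_y$ consists of the edges of the entered halves. Grouped by trace, these form initial segments of the $P$-paths. The sum (3) therefore telescopes, and $\sigma_k(y)$ is the sign of $\alpha_y$. By Lemma 6, $\sigma_k$ is admissible.

Suppose $0<k_P<m_P$, and let $k_P$ run from $1$ to $m_P-1$ with the other indices fixed. The tuple remains a position. For $y\in V_P$, the edges of the $P$-path are reversed one by one and no other edge changes. So $\alpha_y$ walks along that path, and $\sigma_k(y)=u_P(k_P)(y)$.

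Finally, suppose $k$ fits $I$. Then every chosen half meets $W_I$. If $I$ is a mark, it lies in every $\alpha_y$, so $\sigma_k=\pi_I$. Let $I$ be a node $U$ with $\pi_U(y)=\varepsilon$, so that $U$ lies in a piece $\gamma$ of $A_y$ of sign $\varepsilon$. If $\alpha_y$ had sign $-\varepsilon$, the first edge on the path from $\alpha_y$ to $\gamma$ would have an open chosen half missing $U$. That half would miss $\overline U\supseteq W_U$, which is impossible. ∎

### 5.3. From a Certificate to a Solution

**Lemma 8.** *A basic network that has a certificate is consistent.*

*Proof.* Take a realization of the sketch whose nonempty seams lie in $\Lambda$. Items are now read as sets in this realization. We first assign to each point an admissible vector, whose zeros may fill whole areas. We then replace these areas by genuine boundaries.

*Step 1: assigning vectors to points.* For $P\in\mathcal P$, let $D_P$ be the union of the closures of the items with $W_I\subseteq P$. Let $D'_P$ be the corresponding union for the items with $W_I\cap P=\varnothing$. These compact sets are disjoint by (C1). Define

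$$g_P(p)=d(p,D'_P)-d(p,D_P),$$

where $d$ is Euclidean distance between points of the unit sphere and $d(p,\varnothing)=3$. The functions $g_P$ are continuous and semi-algebraic. We have $g_P\le0$ on $D'_P$, and there is $c>0$ with $g_P\ge c$ on $D_P$ for all $P$.

If $P\subseteq Q$, then $D_P\subseteq D_Q$ and $D'_Q\subseteq D'_P$. If $P\cap Q=\varnothing$, then $D_P\subseteq D'_Q$ and $D_Q\subseteq D'_P$. Hence

$$P\subseteq Q\ \Longrightarrow\ g_P\le g_Q,\qquad\quad P\cap Q=\varnothing\ \Longrightarrow\ g_P+g_Q\le0.\tag{4}$$

Choose thresholds $0<\theta_{P,1}<\dots<\theta_{P,m_P}<c$ so that all thresholds of $Q$ lie below all those of $P$ whenever $|Q|>|P|$. Put $\theta_{P,0}=-\infty$ and $\theta_{P,m_P+1}=+\infty$. Call $k$ *available* at $p$ if

$$\theta_{P,k_P}\le g_P(p)\le\theta_{P,k_P+1}\quad\text{for all }P.$$

By (4), such a $k$ is a position. It fits every item whose closure contains $p$.

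The tuples available at $p$ allow, independently in each coordinate, either one index or two consecutive indices. Change one coordinate from the index with the smaller vector to the other index. By (C4) and (C5), this replaces $\sigma_k$ by a vector $\sigma_{k'}$ with

$$\sigma_k\le\sigma_{k'}\le\sigma_k\circ t$$

for some reachable $t$. So among the vectors $\sigma_k$ with $k$ available at $p$ there is a least one, which we denote by $\sigma(p)$. By Lemma 1, either all these vectors are live or none is.

A tuple available at a point $q$ close enough to $p$ is also available at $p$. Hence $\sigma(p)\le\sigma(q)$, and $\sigma(q)$ is live iff $\sigma(p)$ is. At a mark $w$ only one tuple is available, so $\sigma=\pi_w$ on a neighbourhood of $w$. Since $\sigma(\infty)=\mathbf b$ and the sphere is connected, every $\sigma(p)$ is live.

*Step 2: adding the structured regions.* Triangulate the sphere compatibly with the realization, the marks and the level sets of $\sigma$. For an open simplex $\Delta$, let $U_1,\dots,U_h$ be the nodes containing it, and put

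$$\rho(\Delta)=\sigma(\Delta)\circ\pi_{U_1}\circ\dots\circ\pi_{U_h}.$$

By Lemma 1, $\rho(\Delta)$ is admissible and live. By (C1) and (C5), no two factors conflict, so $\rho(\Delta)$ is their least upper bound. If $\Delta'$ lies in the closure of $\Delta$, then $\sigma(\Delta')\le\sigma(\Delta)$, and every node containing $\Delta'$ contains $\Delta$. Therefore

$$\rho(\Delta')\le\rho(\Delta).\tag{5}$$

*Step 3: labelling cells by states.* Choose $t_\Delta\in\mathrm{St}(\rho(\Delta))$ for each triangle $\Delta$. Let $e$ be an edge between triangles $\Delta,\Delta'$. Take the step $s,s'$ that (C3) gives for their seam, or $s=s'=\mathbf b$ if the seam is empty. By Lemma 1, $\rho(e)\circ s$ and $\rho(e)\circ s'$ are reachable and form a step.

Let $\tau$ be the composition of $\rho(e)$ with the vectors $\pi_U$, where $(U,U')$ runs over the seam. Then $\tau$ is admissible, and

$$\rho(e)\le\tau\le\rho(\Delta),\qquad \tau\le\rho(e)\circ s.$$

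Each node containing $\Delta$ either contains $e$ or occurs in the seam. So $\tau$ gives every $x\in V_0$ the sign that $\Delta$ has with respect to $A_x$.

By Lemma 1 there is a walk in $\mathrm{St}(\tau)$ from $t_\Delta$ to $\rho(e)\circ s$ that visits every state of $\mathrm{St}(\tau)$. Inside $\Delta$ and close to $e$, draw nested arcs joining the two endpoints of $e$, one for each step of the walk. Label the central cell of $\Delta$ by $t_\Delta$. Label the thin cells, going towards $e$, by the subsequent states of the walk. Do the same in $\Delta'$ with $s'$, and do this for every edge. Any two cells sharing an arc now have labels that form a step.

*Step 4: the solution.* For $y\in V$, let $A_y$ be the closure of the union of the cells whose label is $+$ at $y$. For $y\in V_0$ this is the region we started with, so the structure constraints hold. The sign vector of a point is the meet of the labels of the cells whose closures contain it. It is thus admissible inside cells and on arcs.

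Let $v$ be a vertex. By (5), all labels around $v$ lie above the admissible vector $\rho(v)$. If $x$ and $y$ both vary around $v$, then $\rho(v)$ is $0$ at both, so $(0,0)\in N_{xy}$. If $x$ varies and $y$ is constantly $\varepsilon$, some step between consecutive cells flips $x$, so $(0,\varepsilon)\in N_{xy}$. If both are constant, their signs occur in a state. Hence $M(A_x,A_y)\subseteq N_{xy}$.

It remains to show that each mark $w$ has the sign vector $\pi_w$. All labels around $w$ lie above $\pi_w$. Suppose $\pi_w(y)=0$, and fix $\varepsilon$. Take the requirement and the state $t$ given by (C2). Some triangle $\Delta$ at $w$ lies in all nodes of that requirement, and $\sigma(\Delta)=\pi_w$. So $\rho(\Delta)(y)$ is $0$ or $\varepsilon$, and the state $\rho(\Delta)\circ t$ has sign $\varepsilon$ at $y$. This state belongs to $\mathrm{St}(\rho(\Delta))$, so by Step 3 it labels a cell at $w$. Thus $y$ takes both signs around $w$.

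By (C2), all entries of all $N_{xy}$ are realized, and the sets $A_y$ are nonempty and bounded. ∎

*Proof of Theorem 3.* By Lemmas 7 and 8, it suffices to decide whether there is a certificate of the size given in Lemma 7. The *profile* of a track consists of $V_P$, its first and last vectors and, for all $x,y\in V$, the set of restrictions of its vectors to $\{x,y\}\cap V_P$. A profile has polynomial size.

Guess the profiles and all data other than the tracks, running the algorithm of Proposition 1 to obtain $\Lambda$. Reachability of a state can be decided in polynomial space [15]. So (C1)–(C3) can be checked by enumerating states.

Condition (C5) depends only on the profiles. Whether $k$ is a position, and which items it fits, depends only on whether each $k_P$ is $0$, is $m_P$, or lies strictly between. In the last case $u_P(k_P)$ can be any vector of the track, independently for different $P$. Moreover, (C5) is a conjunction of assertions about at most two variables each. We can therefore check it by enumerating the pairs of variables, the $3^{|\mathcal P|}$ cases, and the restrictions listed in the profiles.

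Finally, guess each track one vector at a time, checking (C4) and accumulating its profile, and compare the result with the guessed profile. The whole procedure uses nondeterministic polynomial space, which equals PSPACE [15]. ∎

## 6. Further Discussion and Related Works

### 6.1. Reasoning with Atoms

Our networks can refer to the parts of a region introduced in [11]. Let $B$ be a simple region with holes. Then $B$ is a face of $A$ iff $B^\circ\cap A^e$ and $\partial B\cap A^\circ$ are empty. It is a hole of $A$ iff $B^\circ\cap A^\circ$ and $\partial B\cap A^e$ are empty. A composite region $B$ is the envelope of $A$ iff $B^e\cap A^\circ$ and $\partial B\cap A^e$ are empty. In each case the conditions say that a connected set is both open and closed in $A^\circ$ or in $A^e$. Atoms are obtained by applying these operations twice, so constraints between atoms can be expressed with additional structured variables.

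Theorems 1 and 2 show how far the suggestion of [11] extends from computing relations to reasoning about them. Networks in which every variable is structured can be translated in polynomial time into RCC8 networks over simple regions, preserving consistency. For general networks no such translation exists unless NP = PSPACE. Likewise, no polynomial-time method, such as path consistency with a composition table, decides the basic networks unless P = PSPACE.

### 6.2. Related Works on Topological Inference

Consistency over simple regions was posed by Grigni, Papadias and Papadimitriou [5]. It was proved decidable in [17] and placed in NP in [16]. Theorem 2 extends this result to all link graphs, and it relies on the weak realizability theorem of [16]. The additional difficulty is that the closures of the components of a region cover the sphere, which can force different boundaries to coincide along arcs.

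The closest work is that of Kontchakov, Pratt-Hartmann and Zakharyaschev [8]. They prove that RCC8 over polygons stays NP-complete when some regions are required to be connected, or to have connected interiors. By Theorem 1, this bound does not carry over to the 9-intersection relations unless NP = PSPACE.

PSPACE-completeness over Euclidean spaces was known for RCC8 with Boolean region terms [22], and adding connectedness to that language leads to undecidability [7]. Our lower bound uses only binary relations between variables. Inference for regions with a hole and for complex regions has been studied by Vasardani and Egenhofer [20] and by Khan and Schneider [6].

Several of our tools are borrowed. Composition of sign vectors comes from oriented matroid theory [2]. Choices of pairwise intersecting halves are the basis of the constructions of Buneman [3] and Sageev [14]. Fixing an embedding by a rigid frame, as in the appendix, is a standard device in graph drawing.

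## 7. Conclusion

For bounded semi-algebraic plane regions, consistency of 9-intersection networks is PSPACE-complete, whether or not the three kinds of structure constraints are available. It is NP-complete when every variable carries such a constraint. The extra complexity thus comes from regions whose internal structure is left open.

The proof of Theorem 1 also applies to arbitrary bounded regular closed sets, and to every dimension, with spheres in place of circles. Our upper bounds use both planarity and semi-algebraicity, and we leave open whether they hold for arbitrary regular closed sets.

## Appendix A. Proof of Proposition 1

We may assume $V_0\ne\varnothing$. We use two known results.

- Given a graph and a set of pairs of its edges, deciding whether the graph has a plane drawing in which only the listed pairs cross is in NP [16]. Listed pairs need not cross. Such a drawing is called a *weak realization*. It may be taken to be polygonal, with finitely many crossings and with no edge passing through a vertex.
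- The graph of a simplicial triangulation of the sphere has only one embedding, up to a homeomorphism of the sphere [21].

We first show that boundaries which share only part of an arc can be pulled apart.

**Lemma 9.** *For each realization of a sketch there are another realization and a finite set $X$ containing the marks, with the following properties.*

1. *Each $\partial A_x\setminus X$ consists of open arcs with two distinct endpoints in $X$. The numbers of points and arcs are polynomial in the size of the sketch.*
2. *Two of these arcs either are equal or have only finitely many common points, all of them crossings.*
3. *Every new seam is a subset of an old seam.*

*Proof.* The plane graph $\partial A_x$ has as many faces as $G_x$ has nodes. By Euler's formula, this number bounds the number of its connected components, and also half the sum of $\deg(v)-2$ over its vertices. Put into $X$ the marks, all points of degree at least four in some $\partial A_x$, and a point of each connected component of each $\partial A_x$. Then add a point inside each resulting arc. This gives (1).

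Arcs that are equal as sets count as one arc. Triangulate so that the points of $X$ are vertices. If an arc lies in $\partial A_x$, each of its sides is bordered along its whole length by one node of $G_x$.

Fix an edge of the triangulation, and call its sides left and right. This names the sides of all arcs containing it. For two distinct such arcs, write $e\prec f$ if some node on the left of $e$ is disjoint from some node on the right of $f$. We claim that $\prec$ has no cycle.

Suppose $e_1\prec e_2\prec\dots\prec e_h\prec e_1$, and let $p$ be any common point of these open arcs. Each $e_i$ cuts the open star of the simplex containing $p$ into a left part $L_i$ and a right part. Since $L_i$ misses the right part of $e_{i+1}$, we have $L_i\subseteq L_{i+1}$. So all $L_i$ are equal, and the arcs coincide near $p$. Their intersection is thus nonempty and open in each of them. It is also closed in each of them, because all endpoints lie in $X$ and the arcs avoid $X$. Hence the arcs are equal, a contradiction.

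Now thicken the vertices of the triangulation to small disks and its edges to thin strips. In each strip, draw the arcs as disjoint parallel strands, ordered from left to right by a linear extension of $\prec$. In a disk around a point of $X$, join the strands radially to the centre. In any other disk, viewed as a round disk, join the two strands of each arc by a chord. This gives (2). Each nonempty new seam is that of a single arc, which gives (3).

Each region has been moved by a homeomorphism that preserves every disk and strip, and fixes $X$ and all points outside them. So link graphs are unchanged. The closure of a node, or a boundary, meets a disk or strip only if it formerly contained the corresponding vertex or edge. Hence all prohibitions about closures, boundaries and marks persist. Requirements persist because each triangle at a mark retains a sector of its disk.

It remains to show that nodes $U,U'$ which now overlap also overlapped before. This is clear outside the disks and strips.

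Suppose they now overlap in a strip, but did not both contain one of the two adjacent triangles. Then, say, $U$ lies on the left of an arc $e$, and $U'$ lies on the right of an arc $f$ that was placed to the left of $e$. So $e\prec f$ fails, and $U,U'$ overlapped before.

Inside a disk, a node is empty, or the whole disk, or a union of sectors, or a segment cut off by a chord. Two such sets can overlap only if they overlap on the bounding circle. Being open, they then overlap just outside the disk as well, and the previous cases apply. ∎

**The algorithm.** Guess the following objects, all of polynomial size.

- A simplicial triangulation $T$ of the sphere and a set of vertices, the *hubs*, which includes the marks. The closed stars of the hubs, called *wheels*, must be pairwise disjoint.
- Additional edges, the *wires*, each joining rim vertices of two different wheels. No two wires share an endpoint. We regard a wire as prolonged along two spokes, so that it joins two hubs.
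- For each $x\in V_0$, a set $E_x$ of wires that forms a connected graph on all hubs, and a subset $B_x\subseteq E_x$.
- A set of pairs of edges that may cross. It contains no pair of edges of $T$, no pair involving an edge of a wheel, and no pair of wires from the same $E_x$.

Verify that these data have a weak realization.

In any weak realization, $T$ is embedded as guessed. An unprolonged wire cannot enter a wheel, because it cannot cross a rim and its ends lie on different wheels. So $E_x$ is drawn without crossings, and the cyclic order of its wires at each hub is determined by $T$. These cyclic orders determine the faces of the connected plane graph $E_x$. Merging faces across the wires of $E_x\setminus B_x$ gives the faces of $B_x$. The algorithm can thus compute, without the drawing, which face of $B_x$ contains each triangle of a wheel, and which faces lie beside each wire of $B_x$.

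Guess a bijection between the faces of $B_x$ and the nodes of $G_x$. Check that $\infty$ lies in the root, and that the pairs of nodes lying on the two sides of the wires of $B_x$ are exactly the edges of $G_x$. Then the closure of the union of the nodes of odd level is a region $A_x$ with boundary $B_x$ and link graph $G_x$. Finally, check two conditions.

- **(a)** Inside the wheels, every requirement holds and no prohibition is violated.
- **(b)** If $e\in B_x$ and $f\in B_y$ may cross, then $\partial A_x\cap\partial A_y=\varnothing$ is not a prohibition, and no prohibition relates a node of $G_x$ beside $e$ to a node of $G_y$ beside $f$.

If all checks succeed, output the seams of the wires in $\bigcup_xB_x$, in both directions.

*Proof of Proposition 1.* For property 1, take a weak realization and the regions $A_x$ just described. Distinct wires share only finitely many points, so all nonempty seams are in the output. By (a), the requirements hold, and so do the prohibitions about marks.

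Suppose distinct nodes $U$ of $G_x$ and $U'$ of $G_y$ overlap. The boundary of $U\cap U'$ separates the sphere, so it is infinite. It therefore contains a point, other than a hub, that lies on exactly one wire $e$, say with $e\in B_x$. Near this point one side of $e$ lies in $U\cap U'$. Follow that side until it first reaches a wheel or another wire $f$ of $B_x\cup B_y$. In the first case $U$ and $U'$ overlap in the wheel. In the second case $f\in B_y$, and $U,U'$ lie beside $e,f$, respectively. By (a) or (b), no prohibition relates $U$ and $U'$.

Suppose $U$ and $U'$ are disjoint, but their closures share a point outside the wheels. Then each lies beside a wire through that point. If the wires are equal, the closures meet at a hub and (a) applies. Otherwise the wires cross and (b) applies. The same argument covers a common point of two boundaries. So we have a realization.

For property 2, apply Lemma 9. Take $X$ as the set of hubs, and the arcs of $\partial A_x$ as $B_x$. Extend $B_x$ to a connected plane graph $E_x$ on $X$ by fewer than $|X|$ further arcs, in general position with respect to all the others.

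Surround each hub by a small wheel in which every incident arc supplies a spoke, adding spokes so that there are at least three. The complement of the wheels is a sphere with $|X|$ holes. So the wheels extend to a simplicial triangulation $T$ of polynomial size, which we put in general position with respect to the wires.

Allow exactly the crossings that occur in this drawing. The checks on faces and condition (a) hold because the drawing is a realization. Condition (b) holds because, at a crossing of two arcs, every node beside one overlaps every node beside the other. By Lemma 9(3), the output consists of subsets of seams of the given realization. ∎
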